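# Identification and minimax design for moderation effects when each respondent is primed by only some questions

Claude

*Autonomous unpublished manuscript*

## Abstract

A moderator measured before treatment can prime respondents, and one measured afterwards can be changed by the treatment. The standard designs therefore only bound the treatment–moderator interaction. We show that it can be recovered by asking *more* questions before treatment. We consider a binary outcome, a binary moderator, and a pool of $d$ questions, each of which measures the moderator correctly when asked first. Each respondent may be primed in any way by at most $r$ of the questions, which are unknown and may differ across respondents. With no restriction on post-treatment bias, some design identifies the interaction if and only if $r<d$. We then determine the minimax mean squared error over all adaptive designs, allowing a bound on post-treatment bias and a share of respondents who violate the assumptions. When neither moderator group is rare, a linear program gives the risk and an optimal design up to a constant factor, and an explicit formula gives the risk up to one logarithm. For a fixed pool and no violations, we also obtain the exact asymptotic constant.

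## 1. Introduction

Survey experimenters often want to know for whom a treatment works. Answering this question requires measuring a moderator, and neither obvious time to do so is safe. A question placed after treatment may be answered differently because of the treatment (Montgomery, Nyhan and Torres 2018). A question placed before treatment may change how the respondent reacts to it (Klar, Leeper and Robison 2020).

Blackwell, Brown, Hill, Imai and Yamamoto (2025) formalize this dilemma. They bound the interaction under the pre-test, post-test and randomized placement designs, and find that randomization alone does not determine its sign. Their monotonicity and sensitivity assumptions shorten the bounds but generally leave an interval. They close with two questions. How should the design be optimized to balance the two biases? And could additional measurements, such as earlier survey waves, support identification under other assumptions?

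In this paper, we answer both questions in a model with several ways of measuring the moderator. The experimenter has $d$ items, each valid when asked first, and each respondent can be primed by at most $r$ of them. Every item may prime some respondents. The direction and size of priming, and the way primes combine, are unrestricted. We propose the *random battery design*, which asks each respondent a random subset of the items. The naive interaction is then a polynomial in the number of items asked, and its value at zero is the true interaction. When post-treatment bias is unrestricted, one inert item per respondent is necessary and sufficient for identification. We also compute exactly how much ambiguity remains when batteries must be short.

Our main result determines the best accuracy that any design can achieve. It holds for every sample size, pool size, value of $r$, bound on post-treatment bias, and share of respondents who violate the assumptions. The competing designs may mix placements, measure the moderator on both sides of treatment, and adapt to earlier answers. Up to a constant that depends only on a lower bound for the size of the moderator groups, none improves on the better of a post-test design and a random battery design. We give a closed form for the effective sample size, accurate to one logarithm. Without violations or a bound on post-treatment bias, priming costs only a constant factor, uniformly in the sample size, precisely when $r=O(\sqrt d)$. In that setting, one procedure is also optimal up to logarithms without knowing $r$.

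Earlier work has assessed priming empirically by varying the placement of the moderator (Albertson and Jessee 2023; Sheagley and Clifford 2025). Arslan et al. (2021) recommend randomizing sources of measurement reactivity in order to adjust for them. The idea of amplifying a disturbance and extrapolating back to zero comes from simulation extrapolation (Cook and Stefanski 1994) and zero-noise extrapolation (Temme, Bravyi and Gambetta 2017). Our identification step is closest to Cortez, Eichhorn and Yu (2022), who extrapolate a polynomial in the treated fraction under network interference. It also resembles arguments that use an unknown subset of valid instruments (Kang et al. 2016; Sun, Liu and Tchetgen Tchetgen 2023), although there the subset is common to all units.

Our risk analysis follows the strategy of Donoho and Liu (1991) and Polyanskiy, Suresh and Wu (2017), in which one convex program supplies both an estimator and a lower bound. The main technical contribution is to evaluate the program that arises here uniformly in all its parameters.

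Section 2 explains the idea with two questions, and Section 3 sets out the model. Section 4 contains the results, Section 5 illustrates them, and Section 6 concludes. All proofs are in the Appendix.

## 2. Motivating Example

Horowitz and Klaus (2020) ask whether campaign appeals about land are more persuasive to Kenyan voters who feel insecure about their land. Suppose that insecurity can be measured with either of two wordings. The first reminds some voters of a past eviction, and the second reminds other voters of a title dispute. Each wording then gives a biased estimate, and the researcher does not know who reacts to which.

Write $Y(B)$ for a voter's outcome under a fixed treatment after being asked the wordings in $B$. If at least one wording leaves this voter unaffected, then

$$
Y(\emptyset)=Y(\{1\})+Y(\{2\})-Y(\{1,2\}).
$$

For instance, if wording 1 is inert, the first term on the right equals $Y(\emptyset)$ and the other two cancel. The identity is the same if wording 2 is inert.

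Each term on the right belongs to an arm in which the moderator is observed before treatment. Three primed arms therefore reveal the unprimed mean outcome in each moderator group. The cost is greater variance, and most of this paper concerns how small that cost can be made.

## 3. Experimental Designs and Causal Quantities of Interest

Respondents $i=1,\dots,n$ are independent draws from a population. Each has a true moderator $M_i^*\in\{0,1\}$. There are $d\ge1$ items, numbered in the order in which they would be administered. They may be different wordings, or one wording in different survey waves. A *battery* is the set $B\subseteq\{1,\dots,d\}$ of items asked before treatment.

Let $Y_i(t,B)\in\{0,1\}$ be the potential outcome under treatment $t\in\{0,1\}$ and battery $B$. The unprimed outcome is $Y_i^*(t)=Y_i(t,\emptyset)$. As in Blackwell et al., the targets are

$$
\tau(m)=\mathbb E\{Y_i^*(1)-Y_i^*(0)\mid M_i^*=m\},\qquad \delta=\tau(1)-\tau(0).
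$$

For nonempty $B$, let $F_i(B)\in\{0,1\}$ be the answer to the first item in $B$. After recording the outcome, the experimenter may measure the moderator again. We write $M_i(t,B)$ for this *closing answer*. Thus $M_i(t,\emptyset)$ is the usual post-test measurement.

**Assumption 1 (Valid First Answer).** $F_i(B)=M_i^*$ for every nonempty $B$.

**Assumption 2 (At Most $r$ Priming Items).** There is a set $A_i$ of at most $r$ items such that $Y_i(t,B)=Y_i(t,B\cap A_i)$ for all $t$ and $B$.

Assumption 1 extends to each item the usual premise that a pre-test measurement is correct. It does not restrict later answers. In Assumption 2, $0\le r\le d$, and the unobserved set $A_i$ may be associated with the moderator and the potential outcomes. The assumption is vacuous when $r=d$.

Write $Q_m=\mathbb P(M_i^*=m)$ and fix $q\in(0,1/2]$. For $\gamma,\eta\in[0,1]$, let $\mathcal P(r,\gamma,\eta)$ contain the populations in which:

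1. a share of at least $1-\eta$ satisfies Assumptions 1 and 2;
2. $\mathbb P\{M_i(t,\emptyset)\ne M_i^*\text{ for some }t\}\le\gamma$;
3. $q\le Q_1\le1-q$.

Here $\gamma$ is the post-test sensitivity parameter of Blackwell et al., and $\gamma=1$ leaves post-treatment bias unrestricted. When $r=0$, the parameter $\eta$ plays the role of their bound on the primed share.

A *design* chooses which items to ask each respondent and which treatment to assign. Each choice may depend on independent randomization and on everything recorded so far, including that respondent's earlier answers. The data consist of these choices, the answers and the outcomes. The minimax risk is

$$
R=R(n,d,r,\gamma,\eta)=\inf_{\text{design},\ \widehat\delta}\ \ \sup_{\mathcal P(r,\gamma,\eta)}\mathbb E(\widehat\delta-\delta)^2 .
$$

A *random battery design* draws a length $K_i$ from probabilities $p_1,\dots,p_d$, asks a uniformly chosen battery of that length, and assigns $T_i$ by a fair coin. We denote the observed first answer and outcome by $F_i$ and $Y_i$.

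Below, $\sigma_x=2x-1$. The letter $C$ denotes absolute constants, and $C_q$ denotes constants that depend only on $q$.

## 4. Nonparametric Analysis of the Random Battery Design

### 4.1 Identification

The naive interaction among respondents who were asked $k$ items is

$$
\delta_k=\sum_{t,m}\sigma_t\sigma_m\,\mathbb E(Y_i\mid T_i=t,\ F_i=m,\ K_i=k).
$$

**Proposition 1 (Point Identification).** *Suppose that all respondents satisfy Assumptions 1 and 2 with $r<d$. Then $\delta_k$ is a polynomial in $k$ of degree at most $r$ whose value at zero is $\delta$. In particular,*

$$
\delta=\sum_{k=1}^{r+1}(-1)^{k+1}\binom{r+1}{k}\delta_k .
$$

*The same formula, applied to the naive conditional effects, identifies $\tau(m)$.*

Could a shorter questionnaire do as well? Let $W(\bar k)$ be the largest difference in $\delta$ between two populations in $\mathcal P(r,1,0)$ that give the same data distribution under every design whose batteries have at most $\bar k$ items. Since $\delta\in[-2,2]$, the largest possible value is 4.

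**Proposition 2 (Sharp Ambiguity with Short Batteries).** *Let $1\le\bar k\le d$. If $r=d$, then $W(\bar k)=4$. If $r<d$, then*

$$
W(\bar k)=4\min\left\{1,\ \binom r{\bar k}\Big/\binom{d-r+\bar k-1}{\bar k}\right\}.
$$

Identification throughout $\mathcal P(r,1,0)$ therefore requires both $r<d$ and some batteries of length at least $r+1$. The three standard designs have $\bar k=1$, even if the wording is randomized. For $r<d$, they leave a worst-case ambiguity of at least $4\min\{1,r/(d-r)\}$. In the setting of Section 2, this is the entire logical range.

#### 4.1.1 Allowing Priming Items to Be Answered Incorrectly

An item that affects a respondent's outcome might also elicit a wrong answer. In that case, a majority of inert items is needed.

**Proposition 3 (Identification without Assumption 1).** *Suppose that all respondents satisfy Assumption 2. Suppose also that items outside $A_i$ always return $M_i^*$, and that answers to items in $A_i$ depend on the battery only through $B\cap A_i$. With closing answers unrestricted, some design identifies $\delta$ in all such populations if and only if $d\ge2r+1$.*

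The remaining results concern the class $\mathcal P(r,\gamma,\eta)$.

### 4.2 Optimal Design

Exact extrapolation can have a very large variance, so it may be better to accept some bias. Define the hypergeometric matrix

$$
H_{kj}=\binom rj\binom{d-r}{k-j}\Big/\binom dk,\qquad 0\le k\le d,\quad 0\le j\le r.
$$

Set $\varepsilon=\max\{n^{-1/2},\eta\}$ and consider the linear program

$$
\omega=\min\left\{\varepsilon\|c\|_1+\|H^\top c\|_1:\ c=(c_0,\dots,c_d),\ c_0=1\right\}.\tag{1}
$$

Given a minimizer $c$, use the random battery design with $p_k\propto|c_k|$ for $k\ge1$. Any $p$ will do if these coefficients all vanish. Estimate $\nu_{tm}=\mathbb E[Y_i^*(t)\mathbb 1\{M_i^*=m\}]$ and $\delta$ by

$$
\widehat\nu_{tm}=-\frac2n\sum_{i=1}^n\frac{c_{K_i}}{p_{K_i}}\mathbb 1\{T_i=t,F_i=m\}Y_i,
\qquad
\widehat\delta=\sum_{t,m}\sigma_t\sigma_m\frac{\widehat\nu_{tm}}{\widehat Q_m},\tag{2}
$$

where $\widehat Q_m$ is the sample share with $F_i=m$, truncated to $[q,1-q]$.

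The next two propositions together form our main result.

**Proposition 4 (Minimax Risk over All Designs).** *For all $n,d\ge1$, $0\le r\le d$ and $\gamma,\eta\in[0,1]$,*

$$
\frac1{44}\min\left\{\gamma^2+\frac1n,\ \omega^2\right\}\ \le\ R\ \le\ \frac{400}{q^2}\min\left\{\gamma^2+\frac1n,\ \omega^2\right\}.
$$

*The post-test design achieves the upper bound when the first term is the smaller. Otherwise, the random battery design with estimator (2) achieves it.*

To evaluate $\omega$, define for integers $D,l\ge0$

$$
U^D_l=\binom{2D}{D+l}\Big/\binom{2D}{D},\qquad u^D_l=U^D_l-U^D_{l+1}.
$$

Both vanish for $l>D$. We define the *effective sample size* as

$$
N=\sum_{l=0}^d\frac{(u_l^d)^2}{\varepsilon^2u_l^d+u_l^r}.\tag{3}
$$

**Proposition 5 (Effective Sample Size).** *For all values of the parameters, $1/2\le N\le\varepsilon^{-2}$ and*

$$
\frac1N\ \le\ \omega^2\ \le\ \frac CN\log\frac{e}{\varepsilon^2N}.
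$$

Up to this logarithm and constants, the minimax risk is thus $\min\{\gamma^2+1/n,\ 1/N\}$. A researcher can choose between measuring before and after treatment by comparing these two numbers. Combining the placements, or adapting to incoming data, improves the worst-case risk by at most a constant factor.

#### 4.2.1 The Exact Cost with a Fixed Pool

For $r<d$, let $\Lambda$ be the largest value of $g(0)$ over polynomials $g$ of degree at most $r$ that satisfy $|g(k)|\le1$ for $k=1,\dots,d$. By linear programming duality,

$$
\Lambda=\min\left\{\sum_{k=1}^d|w_k|:\ \sum_{k=1}^dw_kg(k)=g(0)\text{ whenever }\deg g\le r\right\}.\tag{4}
$$

There is a minimizer $w$ with at most $r+1$ nonzero entries. This is the classical extrapolation design problem (Elfving 1952; Hoel and Levine 1964).

**Proposition 6 (Exact Asymptotic Risk).** *Fix $d$, $r<d$ and $\gamma>0$, and let $\eta=0$. Then*

$$
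\lim_{n\to\infty}nR=\frac{\Lambda^2}{q(1-q)}.
$$

*The limit is achieved by the random battery design with $p_k=|w_k|/\Lambda$ and the estimator $\sum_kw_k\widehat\delta_k$, where $\widehat\delta_k$ is the sample version of $\delta_k$.*

Without priming, $r=0$ and $\Lambda=1$. Hence $\Lambda^2$ is the factor by which priming increases the required sample size in large studies. In this limit, a post-test arm does not improve even the constant, however small the fixed value of $\gamma>0$ may be.

#### 4.2.2 Large Pools

**Proposition 7 (Two Thresholds).** *Let $\gamma=1$ and $\eta=0$.*

*(a) For every $r<d$,*

$$
\frac1{88}\exp\left\{\frac{2(r+1)^2}{3d}\right\}\ \le\ \sup_{n}\,nR\ \le\ C_q\exp\left\{\frac{7(r+1)^2}{d}\right\}.
$$

*(b) If $n\to\infty$, $d/\log n\to\infty$ and $r/d\to\rho\in(0,1)$, then*

$$
R=n^{-\max\{1-2\rho,\,0\}/(1-\rho)+o(1)}.
$$

By part (a), the cost of priming stays bounded along a sequence of pools exactly when $r=O(\sqrt d)$. The scale $r^2/d$ is familiar from approximate inclusion–exclusion and polynomial approximation of the OR function (Linial and Nisan 1990; Buhrman et al. 1999).

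Part (b) separates identification from accuracy. One inert item identifies the interaction, but a polynomial rate in this regime requires $\rho<1/2$. Exponents of a similar form occur in lossy population recovery (Polyanskiy, Suresh and Wu 2017).

### 4.3 Statistical Inference

Given $r$ and $\eta$, the bias of $\widehat\nu_{tm}$ is at most $\|H^\top c\|_1+\eta\|c\|_1$, as shown in (8) below. Its summands are bounded by $2\|c\|_1$. By Hoeffding's inequality, the interval

$$
\widehat\nu_{tm}\pm\left[\|H^\top c\|_1+\|c\|_1\left\{\eta+\sqrt{8\log(2/\alpha)/n}\right\}\right]
$$

covers $\nu_{tm}$ with probability at least $1-\alpha$. A researcher who does not know $r$ can still obtain a nearly optimal point estimate.

**Proposition 8 (Adaptation to Unknown $r$).** *Use the random battery design with $p_k\propto\{\log(en)+k\}^{-2}$. There is an estimator, not depending on $r$, such that for every $0\le r\le d$,*

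$$
\sup_{\mathcal P(r,1,0)}\mathbb E(\widehat\delta-\delta)^2\le C_q\log^2(en)\,R(n,d,r,1,0).
$$

## 5. Numerical Example

Suppose that the land study has nine valid items and that each voter can be primed by at most one. With a single pre-treatment question, populations whose interactions differ by 50 percentage points can be indistinguishable at every sample size.

The design of Proposition 6 asks one random item of 90% of the respondents and all nine items of the rest. It estimates the interaction by $(9\widehat\delta_1-\widehat\delta_9)/8$. This removes priming bias with 1.8 questions per respondent on average. In the worst case, it needs about 56% more respondents than a study without priming.

Table 1 reports other cases. In each, the extremal points of the degree-$r$ Chebyshev polynomial rescaled to $[1,d]$ are integers. Hence $\Lambda$ is the value of the standard degree-$r$ Chebyshev polynomial at $(d+1)/(d-1)$.

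**Table 1.** Ambiguity $W(1)$ with one question, and the sample size factor $\Lambda^2$ needed to remove it.

| $d$ | $W(1)$, $r=1$ | $\Lambda^2$, $r=1$ | $W(1)$, $r=2$ | $\Lambda^2$, $r=2$ | $W(1)$, $r=3$ | $\Lambda^2$, $r=3$ |
|---|---|---|---|---|---|---|
| 5 | 1.00 | 2.25 | 2.67 | 12.25 | 4.00 | 81.00 |
| 9 | 0.50 | 1.56 | 1.14 | 4.52 | 2.00 | 16.50 |
| 13 | 0.33 | 1.36 | 0.73 | 2.97 | 1.20 | 8.13 |

## 6. Concluding Remarks

When each respondent is unaffected by at least one of several valid questions, an experiment can avoid both priming and post-treatment bias. We have determined the statistical cost of doing so and given designs that achieve it.

The assumptions need substantive justification. A voter who is primed by any mention of land violates Assumption 2 for every $r<d$ and must be counted in $\eta$. When $d\ge r+2$, the polynomial restriction in Proposition 1 can be tested, although passing such a test does not establish the assumptions.

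Three problems remain open: removing the logarithm from Proposition 5, finding the minimax risk in the model of Proposition 3, and allowing measurement error in every item.

## Appendix A. Proofs

### A.1 Reduction to the hypergeometric matrix

The entry $H_{kj}$ is the probability that a uniform $k$-subset of the pool meets a fixed $r$-subset in $j$ items. Thus the rows of $H$ sum to one, and $(Hb)_0=b_0$. Counting the $s$-subsets of the intersection gives

$$
\sum_jH_{kj}\frac{\binom js}{\binom rs}=\frac{\binom ks}{\binom ds},\qquad 0\le s\le r.\tag{5}
$$

Consequently, $H$ maps $\mathbb R^{r+1}$ onto the polynomials in $k$ of degree at most $r$.

Fix $t$ and $m$. For $k\ge1$, let $g_i(k)$ be the average of $\mathbb 1\{F_i(B)=m\}Y_i(t,B)$ over batteries of length $k$. Put $g_i(0)=\mathbb 1\{M_i^*=m\}Y_i^*(t)$.

**Lemma 1.** *If respondent $i$ satisfies Assumptions 1 and 2, then $g_i=Hb$ for some $b\in[0,1]^{r+1}$.*

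*Proof.* Enlarge $A_i$ to exactly $r$ items, which preserves Assumption 2. Let $b_j$ be the average of $\mathbb 1\{M_i^*=m\}Y_i(t,A')$ over the $j$-subsets $A'$ of $A_i$. For a uniform battery of length $k$, the intersection $B\cap A_i$ has size $j$ with probability $H_{kj}$, and it is uniform given its size. ∎

All lower bounds for $\mathcal P(r,\gamma,\eta)$ use the following construction. For $b\in[-1,1]^{r+1}$, write $a=Hb$ and $\bar a=\max_{k\ge1}|a_k|\le1$.

**Lemma 2.** *Let $Q_1\in[q,1/2]$, $|\xi|\le Q_1/2$ and $4|\xi b_0|\le\gamma$. There is a population in $\mathcal P(r,\gamma,0)$ with $\delta=2\xi b_0/(Q_0Q_1)$ and the following properties under every design.*

*(i) For a respondent with an empty battery, the joint law of the outcome and the closing answer does not depend on $\xi$.*

*(ii) A respondent with a battery of length $k\ge1$ gives the answer $m=M_i^*$ to every moderator question. Given the preceding data and treatment $t$, the outcome has mean $\frac12+\xi\sigma_t\sigma_ma_k/Q_m$.*

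*If $\eta>0$ and $\bar a\le\eta$, there is also a population in $\mathcal P(r,\gamma,\eta)$ with the same $\delta$ for which (i) and (ii) hold with $a_k$ replaced by zero.*

*Proof.* Independently draw the moderator $M^*=m$, a uniform $r$-subset $A$, and a uniform variable $V$ on $[0,1]$. Set

$$
Y(t,B)=\mathbb 1\left\{V\le\tfrac12+\xi\sigma_t\sigma_m\,b_{|B\cap A|}/Q_m\right\}.
$$

Taking $B=\emptyset$ gives the stated value of $\delta$. When $B\ne\emptyset$, let every answer, including the closing answer, equal $M^*$. The design learns nothing about $(A,V)$ before this respondent's outcome is recorded. This proves (ii).

For $B=\emptyset$, we have

$$
\mathbb P\{M^*=m,\ Y^*(t)=y\}=Q_m/2+\xi b_0\sigma_t\sigma_m\sigma_y .
$$

Start with $M(t,\emptyset)=M^*$. For each pair $(t,y)$, reverse the closing answer on a part of mass $|\xi b_0|$ of the cell whose probability exceeds $Q_m/2$. Then $\mathbb P\{M(t,\emptyset)=m,\ Y^*(t)=y\}=Q_m/2$, which proves (i). The total mass affected is at most $4|\xi b_0|\le\gamma$.

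For the last claim, independently select a share $\eta$ of the population. For these respondents and $B\ne\emptyset$, replace $b_{|B\cap A|}$ by $-(1-\eta)a_{|B|}/\eta\in[-1,1]$. This leaves the unprimed outcomes unchanged and cancels $a_k$ in the mixture. ∎

We use the van Trees inequality in the following form (Gill and Levit 1995). Suppose that a smooth family indexed by $\xi\in[-\zeta,\zeta]$ has Fisher information at most $I$. Then every estimator of $\xi$ has maximal mean squared error at least $(I+\pi^2/\zeta^2)^{-1}$.

Apply this to Lemma 2, with $0<\zeta<Q_1/2$ and $4\zeta|b_0|\le\gamma$. The likelihood factors for the design's choices do not depend on $\xi$. The only factors that do are those for the outcomes in (ii). Their scores are martingale differences, with conditional variance at most

$$
\frac{\bar a^2}{Q_m^2(1/4-\zeta^2/Q_1^2)}.
$$

Averaging over each $M_i^*$ and summing over respondents gives, for every design, the bound $I$ in

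$$
R\ \ge\ \frac{\{2b_0/(Q_0Q_1)\}^2}{I+\pi^2/\zeta^2},
\qquad
I=\frac{4n\bar a^2}{Q_0Q_1(1-4\zeta^2/Q_1^2)}.\tag{6}
$$

If $\eta>0$ and $\bar a\le\eta$, the last part of Lemma 2 allows us to take $I=0$.

### A.2 Identification

*Proof of Proposition 1.* Averaging Lemma 1 over respondents with $M_i^*=m$ gives

$$
\mathbb E(Y_i\mid T_i=t,F_i=m,K_i=k)=(Hb^{tm})_k,
$$

where $b^{tm}\in[0,1]^{r+1}$ and $b_0^{tm}=\mathbb E\{Y_i^*(t)\mid M_i^*=m\}$. By (5), the right side is a polynomial in $k$ of degree at most $r$. Its difference of order $r+1$ vanishes, which gives the formula. ∎

*Proof of Proposition 2.* Let $r<d$, and let $w_*$ denote the minimum in the statement. The definition of $H$ gives

$$
\sum_k\binom dk(Hb)_kz^k=(1+z)^{d-r}\sum_j\binom rjb_jz^j .
$$

Divide by $(1+z)^{d-r}$ and compare coefficients. We find that $(Hb)_1=\dots=(Hb)_{\bar k}=0$ if and only if

$$
\binom rjb_j=(-1)^j\binom{d-r+j-1}{j}b_0,\qquad 0\le j\le\bar k,\tag{7}
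$$

where the left side is zero for $j>r$.

For two indistinguishable populations, the difference $b\in[-1,1]^{r+1}$ of their vectors $b^{tm}$ satisfies (7). Taking $j=\bar k$ gives $|b_0|\le w_*$. Summing over the four pairs $(t,m)$ yields $W(\bar k)\le4w_*$. This settles the case $\bar k>r$, where $w_*=0$.

For $\bar k\le r$, define $b$ by (7) with $b_0=w_*$, and put $b_j=0$ for $j>\bar k$. The ratio $|b_{j+1}/b_j|=(d-r+j)/(r-j)$ is increasing for $j<\bar k$. Thus $|b_j|$ is largest at $j=0$ or $j=\bar k$, and $b\in[-1,1]^{r+1}$. Apply Lemma 2 with $Q_1=1/2$ and $\xi=\pm1/4$. The two populations are indistinguishable using at most $\bar k$ items, and their interactions are $\pm2w_*$.

If $r=d$, then $H$ is the identity. The same construction with $b=(1,0,\dots,0)$ gives $W(\bar k)=4$. ∎

*Proof of Proposition 3.* Let $d\ge2r+1$, and consider the observable quantity

$$
Y_i(t,B)\,\mathbb 1\{\text{all answers to items in }B\text{ equal }m\}.
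$$

If $M_i^*\ne m$, it vanishes whenever $|B|>r$. If $M_i^*=m$, it is a function of $B\cap A_i$ that equals $Y_i^*(t)$ when the intersection is empty. By the argument of Lemma 1, its mean at lengths $k=r+1,\dots,2r+1$ agrees with a polynomial of degree at most $r$ whose value at zero is $\nu_{tm}$. This identifies $\nu_{tm}$. Replacing the outcome by 1 identifies $Q_m$, and hence $\delta$.

If $d\le2r$, split the pool into two parts of size at most $r$. Let everyone answer 1 on the first part and 0 on the second, and give closing answer 0. These answers are compatible with either value of $M^*$. Let outcomes be unaffected by the battery, with $Y^*(0)=0$ and $Y^*(1)$ a fair coin. The choices $M^*=Y^*(1)$ and $M^*=1-Y^*(1)$ give identical data, but their interactions are $1$ and $-1$. ∎

### A.3 The minimax risk

*Proof of Proposition 4.* We begin with the upper bound. For any $c$ with $c_0=1$, the estimator in (2) satisfies

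$$
\nu_{tm}-\mathbb E\widehat\nu_{tm}=\mathbb E\sum_{k=0}^dc_kg_i(k).
$$

By Lemma 1, the sum is at most $\|H^\top c\|_1$ in absolute value for respondents who satisfy the assumptions. For the others, it is at most $\|c\|_1$. Therefore

$$
|\mathbb E\widehat\nu_{tm}-\nu_{tm}|\le\|H^\top c\|_1+\eta\|c\|_1,
\qquad
\operatorname{Var}(\widehat\nu_{tm})\le\frac2n\sum_{k\ge1:\,c_k\ne0}\frac{c_k^2}{p_k}.\tag{8}
$$

With $p_k\propto|c_k|$, the variance is at most $2\|c\|_1^2/n$. For the minimizer of (1), the root mean squared error of $\widehat\nu_{tm}$ is thus at most $3\omega$. That of $\widehat Q_m$ is at most $\eta+n^{-1/2}\le2\omega$. Since $0\le\nu_{tm}\le Q_m$,

$$
\left|\frac{\widehat\nu_{tm}}{\widehat Q_m}-\frac{\nu_{tm}}{Q_m}\right|\le\frac{|\widehat\nu_{tm}-\nu_{tm}|+|\widehat Q_m-Q_m|}{q}.\tag{9}
$$

Hence $\widehat\delta$ has root mean squared error at most $20\omega/q$.

In the post-test design, let $M_i$ be the closing answer. Use $\widehat\nu_{tm}=(2/n)\sum_i\mathbb 1\{T_i=t,M_i=m\}Y_i$ and the truncated sample share with $M_i=m$. Their root mean squared errors are at most $\gamma+\sqrt{2/n}$ and $\gamma+1/(2\sqrt n)$. By (9), that of $\widehat\delta$ is at most $12(\gamma^2+1/n)^{1/2}/q$.

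For the lower bound, write $\|H^\top c\|_1=\max_{b\in[-1,1]^{r+1}}c^\top Hb$. Linear programming duality gives

$$
\omega=\varepsilon+\max\left\{b_0:\ b\in[-1,1]^{r+1},\ |(Hb)_k|\le\varepsilon\text{ for all }k\ge1\right\}.
$$

The constant vector with entries $\varepsilon$ is feasible, so a maximizer has $b_0\ge\omega/2$.

If $\gamma>0$, apply (6) to this maximizer with $Q_1=1/2$ and $\zeta=\min\{1,\gamma/b_0\}/8$. When $\varepsilon=n^{-1/2}$, we have $I\le22$. When $\varepsilon=\eta$, we may take $I=0$. In either case,

$$
R\ge\frac{64b_0^2}{22+64\pi^2\max\{1,b_0^2/\gamma^2\}}\ge\frac1{11}\min\left\{\frac{\omega^2}4,\ \gamma^2\right\}.
$$

The final bound is trivial when $\gamma=0$.

Next take the outcomes of Lemma 2 with $b=(1,\dots,1)$, let every answer equal $M^*$, and reveal $M^*$ to the experimenter in advance. These populations belong to $\mathcal P(r,0,0)$. The calculation leading to (6), with $\bar a=1$, $Q_1=1/2$ and $\zeta=1/8$, gives

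$$
R\ge\frac{64}{22n+64\pi^2}\ge\frac1{11n}.
$$

The larger of these two lower bounds is at least $\min\{\gamma^2+1/n,\omega^2\}/44$. ∎

### A.4 The effective sample size

We first solve a quadratic version of (1) exactly. We then modify its solution so that the weights concentrate on short batteries. This lets us return to the $\ell_1$ norm without losing a factor that depends on $d$.

For $0\le k,l\le D$, define

$$
P_l^D(k)=\sum_{s=0}^l(-1)^s\binom ls\binom{l+s}s\frac{\binom ks}{\binom Ds}.
$$

These are the Hahn polynomials with both parameters zero (Koekoek, Lesky and Swarttouw 2010, Section 9.5). Their use in diagonalizing sampling kernels is classical (see Diaconis, Khare and Saloff-Coste 2008). They satisfy $P_l^D(0)=1$ and

$$
\sum_{k=0}^DP_l^D(k)P_{l'}^D(k)=\frac{\mathbb 1\{l=l'\}}{u_l^D},
\qquad
u_l^D=\frac{(2l+1)\,D!^2}{(D-l)!\,(D+l+1)!}.
$$

On $\{0,\dots,D\}$, they also satisfy the recurrence

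$$
-kP_l^D=\alpha_l(P_{l+1}^D-P_l^D)+\beta_l(P_{l-1}^D-P_l^D),
$$

where

$$
\alpha_l=\frac{(l+1)(D-l)}{2(2l+1)},\qquad\beta_l=\frac{l(D+l+1)}{2(2l+1)}.
$$

Terms with a zero coefficient are omitted. Direct substitution shows that $u_l^D\alpha_l=u_{l+1}^D\beta_{l+1}$ for $l<D$.

For $\phi\in\mathbb R^{d+1}$ and $D\in\{d,r\}$, put

$$
\mathcal E_D\phi=\sum_{l=0}^Du_l^D\phi_lP_l^D,\qquad
\|\phi\|_D^2=\sum_{l=0}^Du_l^D\phi_l^2,
$$

$$
(G_D\phi)_l=\alpha_l(\phi_{l+1}-\phi_l)+\beta_l(\phi_{l-1}-\phi_l),\qquad 0\le l\le D.
$$

By (5), $HP_l^r=P_l^d$ for $l\le r$. Together with orthogonality and the recurrence, this gives

$$
\|\mathcal E_D\phi\|_{\ell_2}=\|\phi\|_D,\qquad
H^\top\mathcal E_d\phi=\mathcal E_r\phi,\qquad
k\,(\mathcal E_D\phi)(k)=-(\mathcal E_DG_D\phi)(k).\tag{10}
$$

For the middle identity, both sides have inner product $\phi_l$ with $P_l^r$ for every $l\le r$.

Finally, for $1\le l\le D$,

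$$
\log\frac1{U_l^D}=2\sum_{j=1}^l\operatorname{artanh}\frac{2j-1}{2D+1},
\qquad
\frac{2l^2}{3D}\le\log\frac1{U_l^D}\le\frac{6l^2}D.\tag{11}
$$

The lower bound uses $\operatorname{artanh}x\ge x$. For the upper bound, use $\operatorname{artanh}x\le4x/3$ on $[0,1/2]$ when $l\le D/2$, and $1/U_l^D\le4^D$ otherwise.

**Lemma 3.** *There exist a vector $c$ with $c_0=1$ and a number $L$ with $1\le L\le4\log\{e/(\varepsilon^2N)\}$ such that*

$$
\varepsilon^2\sum_{k=0}^d(L+k)^2c_k^2+\sum_{j=0}^r(L+j)^2(H^\top c)_j^2\le\frac{CL^2}N.
$$

*Proof.* **Step 1: Truncation.** Let $\phi_l^\circ=u_l^d/(\varepsilon^2u_l^d+u_l^r)$. This sequence is nondecreasing. Indeed, increasing $l\le r$ by one multiplies $u_l^r/u_l^d$ by

$$
\frac{(r-l)(d+l+2)}{(r+l+2)(d-l)}\le1,
$$

and the ratio is zero for $l>r$. Also $\phi_l^\circ\le\varepsilon^{-2}$, so $N=\sum_lu_l^d\phi_l^\circ\le\varepsilon^{-2}$.

Let $h_*$ be the least $h\ge0$ with $U_{h+1}^d\le\varepsilon^2N/2$, and set $\phi_l=\phi^\circ_{\min\{l,h_*\}}$. Then

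$$
\sum_lu_l^d\phi_l\ge N-\varepsilon^{-2}U_{h_*+1}^d\ge\frac N2,
\qquad
\varepsilon^2\|\phi\|_d^2+\|\phi\|_r^2\le N.\tag{12}
$$

The second inequality holds because $0\le\phi\le\phi^\circ$ and $\phi^\circ$ gives equality.

Put $y_l=l(l+1)/d$, $\Delta_l=2l/d$ and $L=1+y_{h_*}$, so that $y_l-y_{l-1}=\Delta_l$. Since $U_{h_*}^d>\varepsilon^2N/2$, (11) gives

$$
L\le1+3\log\{2/(\varepsilon^2N)\}\le4\log\{e/(\varepsilon^2N)\}.
$$

**Step 2: Smoothing.** Let $f(x)$ equal $0$ for $x\le0$, $2x^2$ on $[0,1/2]$, $1-2(1-x)^2$ on $[1/2,1]$, and $1$ for $x\ge1$. Then $|f'|\le2$, the derivative $f'$ is 4-Lipschitz, and $f(x)\le2x^2$.

Write $\phi_l=\sum_{h=0}^{h_*}s_h\mathbb 1\{l\ge h\}$ with $s_h\ge0$, and put $s_h=0$ for $h>h_*$. Define

$$
\psi_l^0=1,\qquad\psi_l^h=f(y_l-y_{h-1})\ \ (h\ge1),\qquad\widetilde\phi=\sum_{h=0}^{h_*}s_h\psi^h .
$$

Then $0\le\widetilde\phi\le\phi$. We claim that

$$
\sum_lu_l^d\psi_l^h\ge e^{-4}U_h^d.\tag{13}
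$$

This is clear for $h=0$. For $h\ge1$, let $h'$ be the least $l\ge h$ with $y_l\ge y_{h-1}+1$. Since $\Delta_l\ge1$ for $l\ge d/2$, we have $h'\le\max\{h,\lceil d/2\rceil\}$. The left side of (13) is at least $U_{h'}^d$, so only the case $h<h'\le(d+1)/2$ remains. In that case, (11) gives $\log(U_{l-1}^d/U_l^d)\le2\Delta_l$ for $l\le h'$. Moreover,

$$
y_{h'}-y_h=(y_{h'-1}-y_{h-1})+\Delta_{h'}-\Delta_h\le2.
$$

Thus $U_{h'}^d\ge e^{-4}U_h^d$, which proves (13). Together with (12), it follows that

$$
Z:=\sum_lu_l^d\widetilde\phi_l\ge e^{-4}N/2.\tag{14}
$$

**Step 3: Concentration on short batteries.** Fix $D\in\{d,r\}$. For $0\le l\le D$, direct calculation gives

$$
\alpha_l\Delta_{l+1}-\beta_l\Delta_l=\frac Dd-y_l,
$$

$$
\alpha_l\Delta_{l+1}^2+\beta_l\Delta_l^2=\frac{2\{D(l^2+l+1)-l(l+1)\}}{d^2}\le2(1+y_l).\tag{15}
$$

Taylor's theorem therefore implies $|(G_D\psi^h)_l|\le6(1+y_l)$. For $1\le h\le h_*$, there are three cases.

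- If $l\le h-2$, then $(G_D\psi^h)_l=0$.
- If $l=h-1$, then $0\le(G_D\psi^h)_l=\alpha_lf(\Delta_{l+1})\le2\alpha_l\Delta_{l+1}^2$.
- If $l\ge h$, then $(G_D\psi^h)_l=0$ unless $y_{l-1}<y_{h-1}+1\le L$. In that event $1+y_l\le3(1+y_{l-1})\le6L$, so $|(G_D\psi^h)_l|\le36L$.

Since $G_D\psi^0=0$, summing over $h$ gives

$$
|(G_D\widetilde\phi)_l|\le36L\phi_l+2\alpha_l\Delta_{l+1}^2s_{l+1}.
$$

The last term vanishes unless $l<\min\{D,h_*\}$. By $u_l^D\alpha_l=u_{l+1}^D\beta_{l+1}$, (15) and $s_{l+1}\le\phi_{l+1}$, its squared $\|\cdot\|_D$ norm is

$$
4\sum_{l<\min\{D,h_*\}}u_{l+1}^D(\beta_{l+1}\Delta_{l+1}^2)(\alpha_l\Delta_{l+1}^2)s_{l+1}^2\le16L^2\|\phi\|_D^2 .
$$

Hence $\|G_D\widetilde\phi\|_D\le40L\|\phi\|_D$. By (10),

$$
\sum_{k=0}^D(L+k)^2(\mathcal E_D\widetilde\phi)(k)^2\le(41L)^2\|\phi\|_D^2 .
$$

Set $c=\mathcal E_d\widetilde\phi/Z$. Then $c_0=1$ and $H^\top c=\mathcal E_r\widetilde\phi/Z$. Apply the last inequality with $D=d$ and $D=r$, and use (12) and (14). ∎

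*Proof of Proposition 5.* We showed above that $N\le\varepsilon^{-2}$. Both $u^d$ and $u^r$ sum to one, so the Cauchy–Schwarz inequality gives $1\le N(1+\varepsilon^2)$. Hence $N\ge1/2$.

Any $c$ with $c_0=1$ can be written as $\mathcal E_d\phi$ with $\sum_lu_l^d\phi_l=1$. By (10) and Cauchy–Schwarz,

$$
(\varepsilon\|c\|_1+\|H^\top c\|_1)^2\ge\varepsilon^2\|c\|_{\ell_2}^2+\|H^\top c\|_{\ell_2}^2=\sum_l(\varepsilon^2u_l^d+u_l^r)\phi_l^2\ge\frac1N.
$$

For the upper bound, note that $\sum_{k\ge0}(L+k)^{-2}\le2/L$ when $L\ge1$. Every vector $x$ therefore satisfies $\|x\|_1^2\le(2/L)\sum_k(L+k)^2x_k^2$. For the vector $c$ of Lemma 3, this yields

$$
\varepsilon^2\|c\|_1^2+\|H^\top c\|_1^2\le CL/N,\tag{16}
$$

and the result follows. ∎

### A.5 Fixed and large pools

*Proof of Proposition 6.* Under the stated design, cell $(k,t,m)$ has probability $p_kQ_m/2$. For $w_k\ne0$, these probabilities are bounded away from zero over the class. Set the sample mean of an empty cell to $1/2$. The probability that any such cell is empty is exponentially small, uniformly over the class.

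Conditional on the cell memberships, the means of nonempty cells are independent and unbiased. Each has variance at most one quarter of the reciprocal of its count. By Proposition 1, (4) and binomial concentration, uniformly over the class,

$$
\mathbb E\Big(\sum_kw_k\widehat\delta_k-\delta\Big)^2\le\{1+o(1)\}\sum_{k:\,w_k\ne0}\sum_{t,m}\frac{w_k^2}{2np_kQ_m}=\frac{\{1+o(1)\}\Lambda^2}{nQ_0Q_1}.
$$

Since $Q_0Q_1\ge q(1-q)$, this proves the upper bound.

By (5), the extremal polynomial defining $\Lambda$ equals $Hb$ for some $b$. Rescale it so that $b\in[-1,1]^{r+1}$. Then $b_0/\bar a=\Lambda$. Apply (6) with $Q_1=q$ and a fixed $0<\zeta<\min\{q/2,\gamma/4\}$ to obtain

$$
\liminf_{n\to\infty}nR\ge\frac{\Lambda^2(1-4\zeta^2/q^2)}{q(1-q)}.
$$

Now let $\zeta\to0$. ∎

*Proof of Proposition 7.* Here $\varepsilon^2=1/n$. Taking $c=(1,0,\dots,0)$ in (1) shows that $\omega^2\le2(1+1/n)$. Propositions 4 and 5 then give

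$$
\frac1{88N}\le R\le\frac{C_q\log(en/N)}N.\tag{17}
$$

(a) The terms of (3) with $l>r$ sum to $nU_{r+1}^d$. The other terms are nonnegative and bounded in $n$. Thus $\sup_nn/N=1/U_{r+1}^d$. Combine this with (11), (17) and the inequality $(1+6x)e^{6x}\le6e^{7x}$ for $x\ge0$.

(b) Let $X_l=\log(1/U_l^d)$. The indices with $X_l>\log n$ contribute at most 1 to $N$. For the others, (11) gives $l^2\le\frac32d\log n$, so $l=o(d)$. Uniformly over these indices, the identity in (11) gives

$$
X_{l+1}-X_l=o(1),\qquad\log(1/U_l^r)=X_l/\rho+o(\log n).
$$

It follows that

$$
\frac{u_l^d}{u_l^r}=\frac{r+l+1}{d+l+1}\cdot\frac{U_l^d}{U_l^r}=n^{o(1)}e^{(1/\rho-1)X_l}.
$$

Each term of (3) is within a factor of two of $u_l^d\min\{n,u_l^d/u_l^r\}$. The indices with $x\le X_l<x+1$ have total $u^d$-mass at most $e^{-x}$. For large $n$ and $0\le x\le\log n-1$, this mass is at least $e^{-x}/2$. Therefore

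$$
N=n^{o(1)}\max_{0\le x\le\log n}e^{-x}\min\{n,e^{(1/\rho-1)x}\}.
$$

If $\rho\ge1/2$, the maximum is 1. Otherwise, it occurs at $x=\rho\log n/(1-\rho)$ and equals $n^{(1-2\rho)/(1-\rho)}$. The claim follows from (17). ∎

### A.6 Adaptation

*Proof of Proposition 8.* We use the method of Lepski (1990). Put $\lambda=\log(en)$, and write $N_r\in[1/2,n]$ for (3) with $\varepsilon^2=1/n$. By (17), it suffices to bound the risk by $C_q\lambda^2/N_r$. This is trivial for bounded $n$, so assume that $n\ge\lceil16\lambda\rceil$.

Fix a candidate value $r'$, and take $c$ and $L$ from Lemma 3 for that value. Then $L\le8\lambda$, so $\lambda+k\le(8\lambda/L)(L+k)$. The design satisfies $1/p_k\le(\lambda+k)^2/\lambda$. Lemma 3 therefore gives

$$
\sum_{k\ge1}c_k^2/p_k\le C\lambda n/N_{r'}.
$$

Consider any population in $\mathcal P(r',1,0)$. By (8) and (16), $\widehat\nu_{tm}$ is an average of independent terms with bias at most $C(\lambda/N_{r'})^{1/2}$ and variance at most $C\lambda n/N_{r'}$.

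Split the sample into $\lceil16\lambda\rceil$ blocks of equal size, discarding any remainder. Let $\widetilde\nu_{tm}(r')$ be the median of the block averages. By Chebyshev's inequality, each block average is within two standard deviations of its mean with probability at least $3/4$. Hoeffding's inequality then gives an absolute constant $C_0$ such that

$$
\mathbb P\left\{|\widetilde\nu_{tm}(r')-\nu_{tm}|>C_0\lambda/\sqrt{N_{r'}}\right\}\le n^{-2}.
$$

For $s=0,\dots,\lceil\log_2(2n)\rceil$, let $r_s$ be the largest $r'$ with $N_{r'}\ge n2^{-s}$. Omit any initial values of $s$ for which there is no such $r'$. Let $J_s$ be the interval centered at $\widetilde\nu_{tm}(r_s)$ with half-width $C_0\lambda(2^s/n)^{1/2}$. Find the least $\widehat s$ for which $\bigcap_{s\ge\widehat s}J_s$ is nonempty. Estimate $\nu_{tm}$ by the midpoint of this intersection, truncated to $[0,1]$. This rule does not use $r$.

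Now let the population belong to $\mathcal P(r,1,0)$, and let $s_*$ be the least $s$ with $N_r\ge n2^{-s}$. For $s\ge s_*$ we have $r\le r_s$, so the population also belongs to $\mathcal P(r_s,1,0)$. With probability at least $1-C\lambda/n^2$, every $J_s$ with $s\ge s_*$ contains $\nu_{tm}$. On that event $\widehat s\le s_*$, and the midpoint lies in $J_{s_*}$.

Since $2^{s_*}/n\le2/N_r$, the squared error on this event is at most $8C_0^2\lambda^2/N_r$. On its complement, the error is at most 1. The mean squared error for $\nu_{tm}$ is therefore at most $C\lambda^2/N_r$. Estimating $Q_m$ as in (2) and applying (9) completes the proof. ∎
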